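# Common Random Numbers Without Synchronization: Robbins-Monro Efficiency from High-Precision Simulation Output

Claude

*Autonomous unpublished manuscript*

Common Random Numbers raise the convergence rate of gradient-free stochastic approximation from $n^{-1/3}$ to $n^{-1/2}$, where $n$ is the number of simulation runs. The existing theory requires synchronization: each random number must serve the same purpose in the runs being compared. We show that synchronization is unnecessary if the user supplies the random numbers and can read outputs to high precision. The simulation may assign its $m$ random numbers to tasks in any unknown, nonanticipating order that changes from run to run. For a smooth, strongly convex loss with an interior minimizer, and Lipschitz sample paths whose gradients satisfy mean-square Hölder conditions, we construct an algorithm that converges at the rate $n^{-1/2}$. Its limiting covariance per run is that of the averaged Robbins-Monro algorithm with exact sample gradients, so the usual factor of the dimension also disappears. The method uses lattice reduction to find moduli at which the noise cancels, and then reads all partial derivatives from the digits of a single output. When outputs are integer combinations of the generated variates, as event times in discrete event systems are, the batch size and precision needed for a nearly efficient gradient estimate are polynomial in the size of the model. Lower bounds show that high precision is necessary, and that without such structure the worst-case cost of losing synchronization grows faster than exponentially in $m$.

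(*Common Random Numbers; Synchronization; Stochastic Approximation; Lattice Reduction; Discrete Event Dynamic Systems*)

## 1. Introduction

Suppose that a loss function of $p$ parameters is to be minimized, and that it can be observed only by running a simulation whose source code is closed. Finite difference stochastic approximation (FDSA; Kiefer and Wolfowitz 1952) and simultaneous perturbation stochastic approximation (SPSA; Spall 1992) estimate the gradient from differences of outputs. With $n$ independent runs their error typically decays like $n^{-1/3}$. No finite degree of smoothness of the loss guarantees $n^{-1/2}$ (Polyak and Tsybakov 1990; see Zhang et al. 2026 for the sharp dependence on $p$).

Common Random Numbers (CRN) close this gap when the sample paths are smooth. This was shown for FDSA by L'Ecuyer and Yin (1998), following L'Ecuyer and Perron (1994), and for SPSA by Kleinman, Spall, and Naiman (1999), hereafter KSN. Both algorithms then attain the rate of the Robbins and Monro (1951) algorithm, which observes gradients. Two obstacles still separate the closed simulation from the open one.

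The first is synchronization. A program takes numbers from its stream in the order in which it needs them, and this order may differ between runs (Glasserman and Yao 1992). KSN examined the problem numerically under the name *Partial Common Random Numbers*, by exchanging two of ten numbers in the second run of each pair. They gave no theory for this case and used the gains for the rate $n^{-1/3}$. The usual remedies, such as dedicated streams or event-keyed generators (Buffalo et al. 2026), require changes to the source code.

The second is dimension. KSN found that when the Hessian is a multiple of the identity, synchronized SPSA and FDSA both need $2p$ runs to do the work of one observed gradient. Duchi et al. (2015) proved that a factor of order $p$ is unavoidable when each fresh sample is evaluated at two points. Chen et al. (2024) computed the limiting covariance for general perturbations and recovered the Robbins-Monro covariance at a cost of $p+1$ runs per iteration.

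We show that both obstacles can be removed, provided that the user supplies the stream and can read outputs to high precision. For Lipschitz sample paths and a strongly convex loss, under the regularity conditions of §2.1, we prove the following.

- The rate $n^{-1/2}$ is attainable for every nonanticipating order of use of the random numbers. The price is governed by the number of real numbers needed to generate the possible outputs by integer combinations. For $p=1$ this price is sharp up to a logarithm, over a wide range of that number.
- Asymptotically the price vanishes, together with the factor $p$. One run is worth one exact sample gradient.
- If the output is an integer combination of variates, this efficiency is approached with batches of polynomial size.

To our knowledge, these are the first results giving the rate $n^{-1/2}$ under an arbitrary loss of synchronization. They concern the number of runs. The precision required is far beyond ordinary floating point, and we prove that high precision is unavoidable in the worst case.

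Several ingredients are borrowed. Simultaneous Diophantine approximation by lattice reduction is due to Lenstra et al. (1982) and Lagarias (1985). Lattice reduction has been used to recover discrete structure from very precise regression data by Hsu et al. (2017) and Gamarnik and Zadik (2018). Our count of lattice enlargements follows Helmbold et al. (1992), and the shuffling lemma is a finite case of predictable sampling (Kallenberg 1988). We remove bias by the randomized telescoping of McLeish (2011) and Rhee and Glynn (2015). Earlier gradient estimates from one evaluation either retain the noise (Spall 1997) or need complex inputs (Jongeneel et al. 2021), and they measure one direction. The new step is to cancel the noise by reducing outputs modulo learned periods, nested so that one run gives every coordinate.

Section 2 presents the model, the algorithms, and the results. Section 3 illustrates them, §4 concludes, and Appendix A contains the proofs.

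## 2. Stochastic Approximation and Unsynchronized Random Numbers

### 2.1. Background and Assumptions

Let $\Theta\subset R^p$ be compact and convex. Runs may be made on the set $\Theta^+$ of points within distance $r_0\in(0,1]$ of $\Theta$. The simulation has $m$ *tasks*, each of which uses one number from $[0,1]$. If task $i$ receives $u_i$, the output is $f(\theta,u)$, where $f$ is measurable. The loss, assumed finite, is

$$L(\theta)=E f(\theta,U),\qquad U\text{ uniform on }[0,1]^m. \tag{2.1}$$

We write $g=\nabla L$ and $\Sigma(\theta)=\mathrm{Cov}\,\nabla f(\theta,U)$, with gradients taken in $\theta$. With $\Pi$ denoting projection onto $\Theta$, our algorithms have the form

$$\hat\theta_{k+1}=\Pi(\hat\theta_k-a_k\hat g_k). \tag{2.2}$$

For each run the user chooses $\theta$ and a stream $\omega\in[0,1]^m$, and sees only the output.

**Assumption (A1).** *The simulation reads $\omega_1,\dots,\omega_m$ in turn and gives $\omega_i$ to a task $\pi(i)$ not yet served. The choice $\pi(i)$ may be any measurable function of $\theta$, of $\omega_1,\dots,\omega_{i-1}$, of all earlier runs, and of hidden random variables independent of the user's randomization. The output is $f(\theta,U)$, where $U_{\pi(i)}=\omega_i$.*

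We call $U$ the *task vector*. Assumption (A1) covers the Partial CRN experiment of KSN, orders determined by an event list, and races between threads. It also covers shifts caused by extra draws, since tasks that do not affect $f$ may be included.

Let $e_l$ be the $l$th unit vector, and define

$$o_r(\theta,u)=\sup\left|\frac{f(\vartheta+ce_l,u)-f(\vartheta,u)}{c}-\partial_lf(\theta,u)\right|.$$

The supremum is over $l$, $c>0$, and $\vartheta$ such that $\vartheta$ and $\vartheta+ce_l$ lie within distance $r$ of $\theta$. Below, $G,\mu>0$, $V\ge1$, and $\kappa\in(0,1]$.

**Assumption (A2).** *For all $u$ and $\theta,\theta'\in\Theta^+$, $|f(\theta,u)-f(\theta',u)|\le G\|\theta-\theta'\|_1$. For each $\theta\in\Theta$, $f(\cdot,u)$ is differentiable at $\theta$ for almost all $u$, and $E\,o_r(\theta,U)^2\le G^2Vr^\kappa$ for $0<r\le r_0$.*

**Assumption (A3).** *Divide $[0,1]^m$ into $M^m$ equal cubes. For all $M$ and $\theta\in\Theta$,*
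$$E\big\|\nabla f(\theta,U)-E[\nabla f(\theta,U)\mid\text{cube containing }U]\big\|^2\le G^2VM^{-\kappa}.$$

**Assumption (A4).** *There is $\theta^*\in\Theta$ with $(\theta-\theta^*)^Tg(\theta)\ge\mu\|\theta-\theta^*\|^2$ on $\Theta$.*

**Assumption (A5).** *The point $\theta^*$ is interior to $\Theta$, and $g(\theta)=H(\theta-\theta^*)+O(\|\theta-\theta^*\|^2)$ for a symmetric matrix $H$.*

The Lipschitz bound corresponds to the bound on sample derivatives in KSN. It gives $g(\theta)=E\nabla f(\theta,U)$ by dominated convergence. The Hölder conditions allow kinks in the sample paths.

A finite set of real numbers has *type* $(D,B)$ if there is $x\in R^D$ such that each member equals $z^Tx$ for some $z\in Z^D$ with $\|z\|_1\le B$. The simulation has type $(D,B)$ if, for every $\theta\in\Theta^+$ and $w\in[0,1]^m$, the values of $f(\theta,\cdot)$ on the rearrangements of $w$ have that type. We take $D,B\ge1$ and put

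$$\Lambda=D\log_2(2B).$$

Every simulation has type $(m!,1)$, so this notion imposes no restriction. Many have a much smaller type. We say that $f$ has *clock form* if

$$f(\theta,u)=\sum_{a=1}^A\sum_{i=1}^m z_{ai}(\theta,u)X_a(\theta,u_i),\qquad z_{ai}\in Z,\quad \sum_{a,i}|z_{ai}|\le B. \tag{2.3}$$

The functions $X_a$ are unknown, and the integers $z_{ai}$ may depend arbitrarily on $(\theta,u)$. Event times in a discrete event system are sums of clock samples (Glasserman 1991). Hence total delays and completion times have clock form, however complicated the logic that selects the summands. For clock form we take $D=Am$. If each term uses at most $r$ of the numbers, we may take $D=Am^r$.

Our algorithms know the constants in the assumptions and a type of the simulation, but not $f$ or $\pi$. A procedure has *budget* $n$ if its expected number of runs is at most $n$.

### 2.2. Reading Gradients from Single Runs

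Write $\langle x\rangle$ for the distance from $x$ to the nearest integer. Suppose that we knew a frequency $t$ for which $\langle tf(\theta,u)\rangle$ is small for all relevant $u$. With $c=1/(4Gt)$, the fractional part of $tf(\theta+ce_l,u)$ would reveal $f(\theta+ce_l,u)-f(\theta,u)$. This is a perfectly synchronized difference, obtained without a second run. The following constructions make the idea precise. They use a tolerance $0<\eta\le r_0/2$.

*Pools.* A pool $\nu$ is a finitely supported distribution on $[0,1]^m$ that is invariant under permutations of the coordinates. To make a run from $\nu$, draw a vector from $\nu$, shuffle it uniformly, and supply it as the stream. The pool $\nu_w$ is the law of a random rearrangement of $w$.

*Calibration.* Given $\vartheta$, $\nu$, and $t_{\min}>0$, make $K$ runs from $\nu$ at $\vartheta$. Lemma A.2 computes from the outputs a frequency $t\ge t_{\min}$ such that $\langle tf(\vartheta,u)\rangle\le\eta$ for most $u$ under $\nu$. We call any other $u$ a *miss*.

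*Sweeps.* A sweep starts from a current point $\vartheta$ and frequency $t$. For $l=1,\dots,p$, calibrate at $\vartheta$ with $t_{\min}=t/\eta$ to obtain $t_l$. Then replace $t$ by $t_l$ and $\vartheta$ by $\vartheta+e_l/(4Gt_l)$. The first sweep starts from $\theta$ and $t=1/(4G)$, and a later sweep continues where the preceding one ended. The *reader* of the sweep is

$$\psi(y)=4G\big(\Psi(t_1y),\dots,\Psi(t_py)\big)^T, \tag{2.4}$$

where $\Psi$ has period one and equals $x$ on $[-\frac14,\frac14]$ and $\frac12-x$ on $[\frac14,\frac34]$. If $y$ is the output of one run at the end of the sweep, then $\psi(y)$ is close to the entire sample gradient unless a miss occurs.

*Audits.* An audit of a vector $w$ removes the bias caused by misses. It follows an initial sweep with reader $\psi^0$. If there is no initial sweep, we set $\psi^0=0$. Its parameters are integers $K\ge\Lambda$ and $J\ge1$ and a number $q\in(0,1]$. Put $K_i=4^{i-1}K$ for $i\ge1$.

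1. Choose depth $j\in\{1,\dots,J\}$ with probability $q8^{-j}$. With the remaining probability, return $Z=0$.
2. Perform $j$ further sweeps with the pool $\nu_w$. Sweep $i$ uses $K_i$ runs per calibration and has reader $\psi^i$.
3. Make $K_j$ runs from $\nu_w$ at the final point. Let $W_j$ be the average of $\psi^j(y)-\psi^{j-1}(y)$ over their outputs, and return $Z=8^jW_j/q$.

An audit has budget $qpK$, because $\sum_jq8^{-j}(\frac43p+1)K_j\le qpK$.

*Batches.* Draw a large stratified pool $\nu$, as in Lemma A.5, and perform one initial sweep with it. Make $S$ runs from $\nu$ at the end of this sweep, with outputs $y_1,\dots,y_S$. Also perform $S$ audits of independent draws from $\nu$, each starting afresh from the end of the initial sweep. Set

$$\hat g=\frac1S\sum_{s=1}^S\big(\psi^0(y_s)+Z_s\big). \tag{2.5}$$

We will take $q$ small, so that nearly all audits make no runs.

The first result uses audits alone. In the theorems, $C$ and $c$ are positive absolute constants.

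**Theorem 2.1.** *Suppose that (A1), (A2), and (A4) hold and that the simulation has type $(D,B)$. For every $n\ge1$ there is an algorithm with budget $n$ whose estimate satisfies*

$$E\|\hat\theta-\theta^*\|^2\le C\,\frac{p^2G^2}{\mu^2}\,\frac{\Lambda}{n}. \tag{2.6}$$

The corresponding worst-case bound for synchronized SPSA is (2.6) without $\Lambda$. The next two results remove $\Lambda$ and one factor $p$. The remaining factor $pG^2$ is a bound on $\mathrm{tr}\,\Sigma$.

**Theorem 2.2.** *Suppose that (A1)–(A3) hold. For every $\epsilon\in(0,1]$ there is an integer $S=S(\epsilon)$ with the following property. For every $\theta\in\Theta$ and $\beta>0$, the estimate (2.5) can be tuned to have budget $(1+\epsilon)S$ and to satisfy*

$$\|E\hat g-g(\theta)\|\le\beta,\qquad \big(E\|\hat g-g(\theta)\|^2\big)^{1/2}\le\frac{\sqrt{\mathrm{tr}\,\Sigma(\theta)}+\epsilon G}{\sqrt S}. \tag{2.7}$$

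*If $f$ has clock form and $\kappa$ is fixed, then $S$ is bounded by a polynomial in $p,m,A,\log B,V$, and $1/\epsilon$. In that case the number of binary places read from each output (in units of $G$) and the time spent on lattice reduction are polynomial in these quantities, $G/\beta$, and $\log(1/r_0)$.*

Choose $\epsilon_k\to0$ so slowly that $S(\epsilon_k)=o(k)$. In (2.2), take $a_k=ak^{-1/2}$ with $a>0$. Let $\hat g_k$ be the average of $\lceil k/S(\epsilon_k)\rceil$ independent copies of (2.5) at $\hat\theta_k$, with $\epsilon=\epsilon_k$ and $\beta=k^{-2}$. Put $\bar\theta_k=\sum_{j\le k}j\hat\theta_j/\sum_{j\le k}j$.

**Theorem 2.3.** *Suppose that (A1)–(A5) hold. Let $n_k$ count all runs in the first $k$ iterations, including calibrations and audits. Then*

$$\sqrt{n_k}\,(\bar\theta_k-\theta^*)\overset{d}{\to}N_p\big(0,\;H^{-1}\Sigma(\theta^*)H^{-1}\big).$$

This is the limit of the averaged Robbins-Monro algorithm given one exact sample gradient per run (Polyak and Juditsky 1992). It is locally asymptotically minimax for independent samples (Duchi and Ruan 2021). Our user chooses the streams, so here it is a benchmark and not a lower bound. For the same reason there is no conflict with Duchi et al. (2015). Theorem 2.3 does not require clock form, but without it our batch size is exponential in $m$.

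The last result shows that both extra runs and extra digits are needed in the worst case.

**Theorem 2.4.** *Let $p=1$, $\Theta=[-2,2]$, $G=4$, $\mu=\frac12$, and $r_0=V=\kappa=1$. Consider any algorithm with budget $n\ge1$ that chooses its parameter values and streams adaptively.*

*(a) If $4\le D\le\sqrt{m!}$ and $n\ge D$, some simulation of type $(D,D)$ satisfying (A1), (A2), and (A4) forces $E(\hat\theta-\theta^*)^2\ge cD/n$.*

*(b) Suppose that the algorithm sees outputs only after rounding to $b\ge0$ binary places, and that $n\le2^{-b-10}m!$. Then some simulation in clock form, with $A=B=\lceil\log_2m!\rceil+3$ and satisfying (A1)–(A5), forces $E(\hat\theta-\theta^*)^2\ge cn^{-2/3}$.*

In the range of part (a), the minimax risk for type $(D,D)$ is therefore $D/n$ up to a factor $\log D$. With no restriction on type, the price is at least of order $\sqrt{m!}$. The hard simulation in (a) depends on $n$, which reconciles this with Theorem 2.3. By part (b), a guarantee of the form $\mathrm{poly}(m)/n$ for these clock-form simulations requires at least $\log_2m!-O(\log m)$ binary places.

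## 3. Illustration of Results

### 3.1. A Runway Model

Let $p$ flights use a runway in a fixed order. Flight $i$ is ready at time $\theta_i+T_i$ and occupies the runway for a time $Y_i$. The variates are independent and generated by inversion. With $C_0=-\infty$, define

$$C_i=\max(C_{i-1},\theta_i+T_i)+Y_i,\qquad f=\sum_iC_i+\phi(\theta),$$

where $\phi$ is a smooth, strongly convex cost. This has clock form with $m=2p$, $A=2p+1$, and $B=(p+1)^2$.

Suppose that the variates are bounded and the $T_i$ have bounded densities. The gradient of $\sum_iC_i$ changes only when one of the quantities

$$\theta_i+T_i+Y_i+\dots+Y_{j-1}-\theta_j-T_j,\qquad i<j,$$

changes sign. Each has a bounded density, and redrawing $U$ within its cube moves each by $O(p/M)$ in mean. Markov's inequality then gives (A2) and (A3) with $\kappa=\frac12$ and $V$ polynomial in $p$.

The mechanism is visible when all times are integers. Take $p=3$, omit $\phi$, and suppose that a run happens to produce ready times $(0,1,7)$ and occupancies $(3,2,4)$. Perturb $\theta$ by $(0.1,0.01,0.001)$. The output is

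$$3.1+5.1+11.001=19.201.$$

The noise lies entirely before the decimal point. The digits after it, $(2,0,1)$, are the sample gradient. Calibration creates the same separation when the times are unknown real numbers.

### 3.2. The Partial CRN Example

KSN use $f=\theta^T\theta+\sum_{i=1}^{10}e^{-X_i\theta_i}$ with independent exponential $X_i$. This has clock form with $A=B=11$. It satisfies (A1)–(A5) on $\Theta=[0.1,2]^{10}$ with $r_0=0.05$, under their exchange of two numbers or under any other nonanticipating order.

Here $\Sigma$ is diagonal. By their Corollary 2.1, perfectly synchronized FDSA has gradient noise covariance $\Sigma(\theta^*)$ at 20 runs per iteration. Theorem 2.3 attains the same noise covariance per single run, with no synchronization. This comparison is asymptotic, and we report no numerical experiment.

## 4. Conclusions

For Lipschitz sample paths satisfying our regularity conditions, control of the stream and precise outputs can replace both synchronization and access to the source code. They recover the Robbins-Monro rate and its limiting covariance per run.

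The method exchanges runs for digits. Our polynomials have high degree, and a count of runs ignores the cost of long arithmetic. We also require more than control of the seed, and we do not cover sample paths with jumps in $\theta$. The sharp joint dependence on $p$ and $\Lambda$ in Theorem 2.1 remains open.

## A. Proofs for the Unsynchronized Setting

For a fixed $\theta\in\Theta$, write $\gamma(u)=\nabla f(\theta,u)$, set to zero where it does not exist. Thus $|\gamma_l|\le G$. For a random vector $X$, write $\|X\|_{L^2}=(E\|X\|^2)^{1/2}$. The constant $C$ may change from line to line.

**Lemma A.1.** *Under (A1), the task vector of a run from $\nu$ has law $\nu$, conditionally on the past.*

*Proof.* Condition on the past, the hidden variables, and the vector $w$ before shuffling. Regard its entries as $m$ labeled items. The simulation maps an arrangement of these items in the stream to an arrangement among the tasks.

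This map is injective. The index $\pi(1)$ is fixed, so the task arrangement determines the first item of the stream. That item determines $\pi(2)$ and hence the second item, and so on. An injection of the $m!$ arrangements into themselves preserves the uniform law. Finally, $\nu$ is invariant under shuffling. □

Our algorithms make no other use of the shuffles. We may therefore analyze them as if they drew task vectors directly from the pools.

**Lemma A.2.** *Suppose that the values of $f(\vartheta,\cdot)$ on the support of $\nu$ have type $(d,B)$, and put $\Lambda'=d\log_2(2B)$. From $K$ runs one can compute an integer $h\ge1$ such that $t=ht_{\min}$ and $\delta=\nu\{u:\langle tf(\vartheta,u)\rangle>\eta\}$ satisfy*

$$E\delta\le\Lambda'/K,\qquad E\delta^2\le2(\Lambda'/K)^2.$$

*The computation takes time polynomial in $K,d,\log B$, and $\log(1/\eta)$. It uses the numbers $t_{\min}y_k$ modulo one to polynomially many places, and $\log h$ is polynomially bounded.*

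*Proof.* Fix a representation $f(\vartheta,u)=z(u)^Tx$ on the support. The outputs are $y_k=z_k^Tx$ with independent, identically distributed $z_k$. Let $\Gamma_k$ be the integer span of $z_1,\dots,z_k$.

*Step 1: New runs usually lie in $\Gamma_K$.* The covolume of an integer lattice within its linear span is at least one, and we assign covolume one to $\Gamma_0=\{0\}$. The rank of $\Gamma_k$ increases at most $d$ times. Each increase multiplies the covolume by the distance of the new vector from the old span, which is at most $B$. Every other enlargement divides the covolume by at least two. Hence there are at most $d+d\log_2B=\Lambda'$ enlargements.

Let $\delta_k=\nu\{u:z(u)\notin\Gamma_k\}$. This is the conditional probability that the next run enlarges the lattice. Extending the sequence of runs indefinitely, we get

$$E\Big[\sum_{k\ge j}\delta_k\,\Big|\,z_1,\dots,z_j\Big]\le\Lambda'\quad\text{for all }j\ge0.$$

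So $T=\sum_{k\ge0}\delta_k$ satisfies $ET\le\Lambda'$ and $ET^2\le2E\sum_j\delta_j\sum_{k\ge j}\delta_k\le2\Lambda'^2$. Since $\delta_k$ is nonincreasing, $\delta_K\le T/K$.

*Step 2: The coefficients are bounded.* Let $z\in\Gamma_K$ with $\|z\|\le B$. We claim that $z=\sum_ka_kz_k$ for integers satisfying $\sum_k|a_k|\le P:=K^2B^{2d}$.

We may assume $z\ne0$. Choose a maximal linearly independent subfamily $(z_i)_{i\in I}$ and a nonzero $|I|\times|I|$ minor of it, with absolute value $\Delta$. Hadamard's inequality gives $1\le\Delta\le B^d$. By Cramer's rule, each $\Delta z_k$ is an integer combination of the subfamily. We may thus arrange that $0\le a_k<\Delta$ for $k\notin I$. The remainder $z-\sum_{k\notin I}a_kz_k$ has norm at most $KB^{d+1}$. The same two rules give $|a_i|\le KB^{2d}$ for $i\in I$, which proves the claim.

*Step 3: Computing the frequency.* Put

$$Q=\big\lceil2^{K/2+2}B\sqrt{K+1}\,P/\eta\big\rceil,\qquad\lambda=Q^{-d-1}.$$

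Let $\alpha_k$ be $t_{\min}y_k$ modulo one, and round it to a rational $\tilde\alpha_k$ with error at most $\lambda$. Consider the lattice in $R^{K+1}$ generated by $e_1,\dots,e_K$ and $(\tilde\alpha_1,\dots,\tilde\alpha_K,\lambda)$.

Dirichlet's theorem gives an integer $1\le h^*\le Q^d$ with $\langle h^*t_{\min}x_i\rangle\le1/Q$ for all $i$. Then $\langle h^*\alpha_k\rangle\le B/Q$. The lattice therefore contains a nonzero vector whose entries are at most $2B/Q$ in absolute value.

The algorithm of Lenstra et al. (1982) finds, in polynomial time, a nonzero lattice vector at most $2^{K/2}$ times as long as the shortest one. It thus returns a vector

$$(h\tilde\alpha_1-n_1,\dots,h\tilde\alpha_K-n_K,h\lambda)$$

of norm at most $\eta/(2P)<1$, with integers $h,n_1,\dots,n_K$. Necessarily $h\ne0$. Changing sign if needed, we have $1\le h\le Q^{d+1}$. Moreover $\langle h\alpha_k\rangle\le\eta/(2P)+h\lambda\le\eta/P$.

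By Step 2, $\langle tf(\vartheta,u)\rangle\le\eta$ whenever $z(u)\in\Gamma_K$. Hence $\delta\le\delta_K$, and Step 1 completes the proof. □

**Lemma A.3.** *Assume (A2). In any succession of sweeps starting from $\theta$, all points lie within $2\eta$ of $\theta$. Let one sweep have reader $\psi$ and end at $\vartheta'$, and let $\vartheta''$ be the end of the same or a later sweep. Then*

$$|\psi_l(f(\vartheta'',u))-\psi_l(f(\vartheta',u))|\le2G\eta, \tag{A.1}$$

$$|\psi_l(f(\vartheta'',u))-\gamma_l(u)|\le2G\,I_l(u)+6G\eta+o_{2\eta}(\theta,u), \tag{A.2}$$

*where $I_l(u)$ indicates a miss for the $l$th calibration of that sweep.*

*Proof.* The first step has length at most $\eta$, and each later step is at most $\eta\le\frac12$ times as long as its predecessor. This proves the first assertion.

Consider the step from $\vartheta$ to $\vartheta+ce_l$, where $c=1/(4Gt_l)$. All subsequent steps have total length at most $2\eta c$, so they change $t_lf$ by at most $\eta/2$. Since $\Psi$ is 1-Lipschitz, (A.1) follows.

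If there is no miss, $t_lf(\vartheta'',u)$ is within $3\eta/2$ of an integer plus

$$v=t_l[f(\vartheta+ce_l,u)-f(\vartheta,u)].$$

By (A2), $|v|\le\frac14$. Hence $4G\Psi(v)=4Gv$, which is the difference quotient for this step. This gives (A.2) in the absence of a miss. If there is a miss, use $|\psi_l|\le G$ and $|\gamma_l|\le G$. □

From now on, $\eta$ is chosen so that

$$6\eta+\sqrt{V(2\eta)^\kappa}\le\Lambda/K_J. \tag{A.3}$$

This choice does not affect the number of runs. We treat audits in two cases.

- *Case I.* There is no initial sweep. Let $\nu$ be uniform on $[0,1]^m$, let $\mathcal G$ be trivial, and put $\vartheta^0=\theta$.
- *Case II.* The pool $\nu$ is random, its mean is the uniform distribution, and the values of $f$ on its support have type $(ND,B)$ at every point of $\Theta^+$. The initial sweep uses $NK^2$ runs per calibration and ends at $\vartheta^0$. The sigma field $\mathcal G$ is generated by the pool and this sweep.

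Given $\mathcal G$, draw $U$ and $w$ independently from $\nu$. Let $Z$ be an audit of $w$, and put

$$\xi=\psi^0(f(\vartheta^0,U))+Z-\gamma(U).$$

**Lemma A.4.** *Assume (A1) and (A2). In both cases,*

$$\big\|E[\xi\mid\mathcal G]\big\|_{L^2}\le(5+J)4^{1-J}\sqrt p\,G. \tag{A.4}$$

*In Case I, $E\|Z\|^2\le CpG^2/q$. In Case II, $E\|\xi\|^2\le CpG^2\Lambda^2/(qK^2)$.*

*Proof.* Consider an audit of depth $j$. Let $R_{ij}$ be the average, over its final $K_j$ runs, of $\psi^i(y)$ minus $\gamma$ at the task vector of that run. Then $W_j=R_{jj}-R_{j-1,j}$.

Fix $1\le i\le j$ and a coordinate. Given $w$ and all calibrations, the final task vectors are independent with law $\nu_w$. The number of misses for this coordinate of sweep $i$ is binomial with some probability $\delta$. By Lemma A.2, the fraction of misses has second moment at most

$$E\delta^2+E\delta/K_j\le3\Lambda^2/K_i^2.$$

Each final task vector is marginally uniform. Thus (A2), (A.2), and (A.3) give

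$$\|R_{ij}\|_{L^2}\le5\sqrt p\,G\Lambda/K_i,\qquad1\le i\le j. \tag{A.5}$$

In Case I, $\|R_{01}\|\le\sqrt p\,G$. In Case II, each final task vector has law $\nu$ given $\mathcal G$. Its probability of missing a specified calibration of the initial sweep is at most $N\Lambda/(NK^2)\le\Lambda^2/K^2$. Hence $\|R_{01}\|_{L^2}\le3\sqrt p\,G\Lambda/K$, and the same bound holds for $\psi^0(f(\vartheta^0,U))-\gamma(U)$.

Now $E\|Z\|^2=q^{-1}\sum_j8^jE\|W_j\|^2$. For $j\ge2$, (A.5) gives $E\|W_j\|^2\le CpG^2\Lambda^2K^{-2}16^{-j}$. Summing proves both second-moment bounds.

For the bias, let $\vartheta^j$ be the end of sweep $j$. Put $m_j=E[\psi^j(f(\vartheta^j,U'))\mid\mathcal G]$, where $U'$ is a fresh draw from $\nu_w$. By (A.1), $E[W_j\mid\mathcal G]$ is within $2\sqrt p\,G\eta$ of $m_j-m_{j-1}$. The sum over $j$ telescopes, so $E[\xi\mid\mathcal G]$ is within $2J\sqrt p\,G\eta$ of

$$m_J-E[\gamma(U)\mid\mathcal G]=E[R_{JJ}\mid\mathcal G].$$

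Equations (A.3) and (A.5), with $\Lambda/K_J\le4^{1-J}$, give (A.4). □

**Proof of Theorem 2.1.** Let $\hat g_k$ be a Case I audit at $\hat\theta_k$, with $q=1$ and $K=\lceil\Lambda\rceil$. Choose $J$ so that its squared bias is at most $pG^2/(k+1)$. Its budget is $pK$, and its conditional second moment is at most $CpG^2$.

Put $u_k=E\|\hat\theta_k-\theta^*\|^2$. Projection is nonexpansive, and $2\|b\|\|e\|\le\mu\|e\|^2+\|b\|^2/\mu$ for any vectors $b,e$. Thus (A4) gives

$$u_{k+1}\le(1-\mu a_k)u_k+\frac{a_kpG^2}{\mu(k+1)}+Ca_k^2pG^2.$$

With $a_k=2/(\mu(k+1))$, this implies

$$k(k+1)u_{k+1}\le(k-1)ku_k+CpG^2/\mu^2.$$

Summing gives $u_{k+1}\le CpG^2/(\mu^2(k+1))$. This also holds for $k=0$, by (A4) and $\|g\|\le\sqrt p\,G$. Stop after $\lfloor n/(pK)\rfloor$ iterations. □

We next construct the pools for (2.5). Index the $M^m$ cubes by $\mathbf j\in\{1,\dots,M\}^m$, and choose a point $w_{\mathbf j}$ in each as follows.

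- In general, choose the points independently and uniformly, and put $N=M^m$.
- For clock form, choose independent $w_{i,j}$ uniformly from $((j-1)/M,j/M)$. Put $w_{\mathbf j}=(w_{1,j_1},\dots,w_{m,j_m})$ and $N=M$.

Let $\nu$ be the average of the pools $\nu_{w_{\mathbf j}}$, and put $g_\nu=\int\gamma\,d\nu$.

**Lemma A.5.** *This pool satisfies the requirements of Case II. Under (A3), $Eg_\nu=g(\theta)$ and $E\|g_\nu-g(\theta)\|^2\le G^2VM^{-\kappa}/N$.*

*Proof.* The mean of $\nu$ is uniform by construction. In the general case, concatenate the vectors $x$ for the $N$ points to obtain type $(ND,B)$. For clock form, use the $AmM=ND$ numbers $X_a(\vartheta,w_{i,j})$.

Fix a permutation $\sigma$, and put $\phi_{\mathbf j}=\gamma(\sigma w_{\mathbf j})-E\gamma(\sigma w_{\mathbf j})$. By (A3), the average of $E\|\phi_{\mathbf j}\|^2$ over $\mathbf j$ is at most $G^2VM^{-\kappa}$.

The indices split into groups of size $N$ within which the $\phi_{\mathbf j}$ are independent. There is one group in the general case. For clock form, use the cyclic diagonals $\{\mathbf j+k(1,\dots,1)\bmod M:0\le k<M\}$. Independence within groups and Jensen's inequality across groups show that the average of all $\phi_{\mathbf j}$ has mean square at most $G^2VM^{-\kappa}/N$. Averaging over $\sigma$ finishes the proof. □

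**Proof of Theorem 2.2.** For a sufficiently large absolute constant $C_0$, choose

$$K=\lceil C_0p^2\Lambda^2/\epsilon^3\rceil,\qquad q=\frac{\epsilon}{2pK},\qquad R=\lceil2pK^2/\epsilon\rceil,$$

$$M=\lceil(4VR/\epsilon^2)^{1/\kappa}\rceil,\qquad S=NR.$$

Let $J$ be the least integer for which the right side of (A.4) is at most $\min\{\beta,\epsilon G/(4\sqrt S)\}$. The initial sweep and the audits have total budget $pNK^2+SqpK\le\epsilon S$.

Let $U_s$ be the task vector behind $y_s$, and put

$$\zeta_s=\gamma(U_s)-g_\nu,\qquad\xi_s=\psi^0(y_s)+Z_s-\gamma(U_s).$$

With bars denoting averages over $s$,

$$\hat g=g(\theta)+\bar\zeta+\varrho,\qquad\varrho=(g_\nu-g(\theta))+\bar\xi. \tag{A.6}$$

Given $\mathcal G$, the $\zeta_s$ are independent and centered. Hence $E\|\bar\zeta\|^2\le\mathrm{tr}\,\Sigma(\theta)/S$. Lemma A.5 gives $\|g_\nu-g(\theta)\|_{L^2}\le\epsilon G/(2\sqrt S)$.

The $\xi_s$ are also conditionally independent and identically distributed. By Lemma A.4,

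$$E\|\xi_s\|^2\le\frac{2Cp^2G^2\Lambda^2}{\epsilon K}\le\frac{\epsilon^2G^2}{16}.$$

Together with (A.4), this gives $\|\bar\xi\|_{L^2}\le\epsilon G/(2\sqrt S)$. We conclude that

$$\|\varrho\|_{L^2}\le\epsilon G/\sqrt S,\qquad\|E\varrho\|\le\beta, \tag{A.7}$$

which proves (2.7).

For clock form, $N=M$, so $S$ is polynomially bounded. To bound the precision, take $G=1$. The quantities $K_J$, $J$, and $\log(1/\eta)$ are polynomially bounded as well. Any succession of sweeps has at most $p(J+1)$ calibrations. By Lemma A.2, the logarithm of the largest frequency $t_{\max}$ is polynomially bounded, as are the time and precision of each calibration.

Rounding all other outputs to $b$ places changes $\hat g$ by at most $C\sqrt p\,t_{\max}8^J2^{-b}/q$. Apply the construction with $\epsilon/2$ and $\beta/2$. A polynomial $b$ then preserves (2.7). □

**Proof of Theorem 2.3.** In this proof, constants may depend on the problem. Write $d_k=\hat\theta_k-\theta^*$, and let $\mathcal F_k$ contain everything before iteration $k$. That iteration has $S_k=S(\epsilon_k)\lceil k/S(\epsilon_k)\rceil$ terms in its batches, so $S_k\ge k$ and $S_k/k\to1$. By (A.6) and (A.7),

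$$\hat g_k=g(\hat\theta_k)+\frac1{S_k}\sum_{s=1}^{S_k}\zeta_{ks}+\varrho_k.$$

Given $\mathcal F_k$, the vector $\varrho_k$ has mean of norm at most $k^{-2}$ and total variance at most $\epsilon_k^2G^2/k$.

Assumption (A5) and boundedness of $g$ give $\|g(\theta)\|\le C\|\theta-\theta^*\|$ on $\Theta$. With (A4), for large $k$,

$$E\|d_{k+1}\|^2\le E\|d_k-a_k\hat g_k\|^2\le(1-\mu a_k/2)E\|d_k\|^2+Ck^{-2}.$$

By induction, both expectations on the left are $O(k^{-3/2})$. This is summable. By the Borel-Cantelli lemma, $\hat\theta_k\to\theta^*$ and the projection acts only finitely often, almost surely.

Multiply the recursion by $j/a_j$, sum, and apply (A5). Up to an almost surely bounded term,

$$H\sum_{j\le k}jd_j=\frac1a\sum_{j\le k}j^{3/2}(d_j-d_{j+1})-\sum_{j\le k}j\varrho_j+O\Big(\sum_{j\le k}j\|d_j\|^2\Big)-\sum_{j\le k}\frac j{S_j}\sum_s\zeta_{js}.$$

Summation by parts bounds the expected norm of the first term by $O(k^{3/4})$. The second has conditional means summing to $O(\log k)$ and a martingale part of variance $O(\sum_{j\le k}j\epsilon_j^2)=o(k^2)$. The third has expectation $O(k^{1/2})$. All three are therefore $o_P(k)$.

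The last term is a martingale with bounded increments, when pools and runs are revealed in order. Let $Q_j$ be the sum of its conditional covariances during iteration $j$. Then $\|Q_j\|\le Cj$. Lemma A.5 and the law of total covariance give

$$E[Q_j\mid\mathcal F_j]=\frac{j^2}{S_j}\big(\Sigma(\hat\theta_j)+o(1)\big).$$

By (A2), $\theta\mapsto\nabla f(\theta,U)$ is continuous in mean square, so $\Sigma$ is continuous. Also, $\sum_{j\le k}(Q_j-E[Q_j\mid\mathcal F_j])$ has mean square $O(k^3)$. With $v_k=k(k+1)/2$, it follows that $v_k^{-1}\sum_{j\le k}Q_j\to\Sigma(\theta^*)$ in probability.

The martingale central limit theorem (Hall and Heyde 1980, Corollary 3.1) now yields

$$\sqrt{v_k}\,H(\bar\theta_k-\theta^*)\overset d\to N_p(0,\Sigma(\theta^*)).$$

The matrix $H$ is invertible by (A4) and (A5). Finally, $n_k\ge\sum_{j\le k}S_j$ and $En_k\le\sum_{j\le k}(1+\epsilon_j)S_j$. Hence $n_k/v_k\to1$ in probability. □

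**Proof of Theorem 2.4.** In both parts the simulation uses a fresh, hidden, uniformly random order in every run. On the null set where two coordinates of $u$ coincide, put $f(\theta,u)=\theta^2/2$. Such streams give no information. For other $u$, let $\sigma(u)$ be the permutation that sorts $u$. Whatever stream with distinct entries is supplied, $\sigma(U)$ is uniform and independent of the past.

*Part (a).* Put $d=D-1$. For a large integer $N$, define the *class* $j(u)=\lceil N(\max_iu_i)^m\rceil$. It is invariant under rearrangement and is uniform on $\{1,\dots,N\}$ when $u$ is uniform. Define

$$f(\theta,u)=\theta^2/2-s_j\theta+\tau z_{j\sigma}^Tx_j,\qquad j=j(u),\ \sigma=\sigma(u).$$

Under hypothesis $v\in\{-1,1\}$, choose all the following independently: signs $s_j$ with mean $v\epsilon$, where $\epsilon\le\frac12$; vectors $z_{j\sigma}$ uniform on $\{-1,1\}^d$; and vectors $x_j\sim N_d(0,I)$. Every realization has type $(D,D)$ and satisfies (A1), (A2), and (A4). Its minimizer is $\bar s=N^{-1}\sum_js_j$.

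We give the algorithm extra information. Each run reveals $\sigma$ and $z_{j\sigma}$. A class is *opened* at the first of its runs for which either of the following holds:

- the vector $z$ lies in the linear span of the earlier vectors from that class;
- at least $d/2$ runs of that class have already occurred.

On opening, $s_j$ is revealed.

A subspace of dimension $k$ contains at most $2^k$ sign vectors. So a run on an unopened class with $k<d/2$ previous runs opens it with probability at most

$$k/m!+2^{k-d}\le C/D.$$

Openings of the second kind number at most $2/d$ times the number of runs. The expected number of openings is therefore at most $Cn/D$.

Consider a run that leaves its class unopened. Given the history, $z$, and $s_j$, its output is Gaussian. The standard deviation is $\tau$ times the positive distance of $z$ from the earlier span. Write the projection of $z$ on that span as $\sum_i\alpha_iz_i$. The conditional means for $s_j=\pm1$ differ by at most $6(1+\sum_i|\alpha_i|)$. There are finitely many configurations of these vectors. We can therefore choose $\tau$, depending only on $D$, so that the two conditional laws always have total variation distance at most $1/D$.

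For any run on a class not previously opened, the new observation is a mixture of two laws $P_+$ and $P_-$, corresponding to $s_j=\pm1$. These laws do not depend on $v$. The mixing log-odds under the two hypotheses differ by $2\log((1+\epsilon)/(1-\epsilon))\le5\epsilon$. Thus the two mixing distributions have Kullback-Leibler divergence at most $(5\epsilon)^2/8\le4\epsilon^2$.

Let $\delta$ be the total variation distance between $P_+$ and $P_-$, and write $P_\pm=(1-\delta)P_0+\delta P'_\pm$. Convexity and data processing bound the divergence of the new observation by $4\epsilon^2\delta$. Runs on previously opened classes contribute nothing, and neither do $\sigma$ and $z$. By the chain rule, the divergence between the two laws of the whole history is at most $C\epsilon^2n/D$.

Take $\epsilon=c_1\sqrt{D/n}$ with $c_1$ small. Pinsker's inequality bounds the total variation distance by $\frac12$. For some $v$, then, $v\hat\theta\le0$ with probability at least $\frac14$. Choose $N$ so large that $v\bar s\ge\epsilon/2$ with probability at least $\frac78$. The average risk is at least $\epsilon^2/32$, so some realization has at least this risk.

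*Part (b).* Truncate the algorithm after $n'=16n$ runs. By Markov's inequality, this changes its answer with probability at most $\frac1{16}$. Put $s=n'^{-1/6}/3$ and

$$\ell_\pm(\theta)=\theta^2/2\mp s^3\sin(\theta/s).$$

These functions satisfy $\frac23\le\ell_\pm''\le\frac43$. Their minimizers are $\pm\theta_s$, where $\theta_s\ge s^2/2$.

Let $\varphi(x)=\cos^2(\pi x/2)$ on $[-1,1]$ and zero elsewhere, and put $d=\lceil\log_2m!\rceil$. Round the $i/m!$ quantiles of this density to multiples of $2^{-d}$, and index them as $\xi_\sigma$. Their empirical distribution function is uniformly within $2/m!$ of that of $\varphi$. Define

$$f_\pm(\theta,u)=\ell_\pm(\theta)+\xi_{\sigma(u)}.$$

Both simulations satisfy (A1)–(A5). Both have the stated clock form, using the functions $\ell_\pm$ and $\theta^2/2$ and the constants $1,2^{-1},\dots,2^{-d}$.

A translate of $[-1,1]$ meets at most $2^{b+2}$ rounding intervals. Replacing $\xi_{\sigma(U)}$ by fresh noise with density $\varphi$ therefore changes the law of a rounded output by at most $2^{b+3}/m!$ in total variation. Over $n'$ runs, the change is at most $\frac18$ under each hypothesis.

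With this continuous noise, the two output laws are shifts of one another by at most $2s^3$. Since $\int((\sqrt\varphi)')^2=\pi^2/4$, their Hellinger affinity is at least $1-\pi^2s^6/2$ for every query. The affinity of the adaptive histories is at least the $n'$th power of this bound. Their total variation distance is therefore at most $\pi s^3\sqrt{n'}<\frac18$.

The original truncated histories are thus within $\frac38$ in total variation. Under one hypothesis, the untruncated algorithm errs by at least $\theta_s$ with probability at least $\frac5{16}-\frac1{16}=\frac14$. Its risk is at least $s^4/16\ge cn^{-2/3}$. □
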